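# No Linear Voltage-Magnitude SSO Damper Is Harmless on All Passive Grids for a Grid-Following Converter with Ideal Current Control

Claude

*Autonomous unpublished manuscript*

**Abstract—** A supplementary damper is added to a grid-following converter (GFLC) in the hope that it cures subsynchronous oscillations (SSOs) on some grids and spoils no others. We ask whether this is possible when the grid ranges over balanced passive networks with a constant source. We consider a GFLC that exports power and has a phase-locked loop, a PI voltage loop, and ideal current control. The answer is negative for every nonzero finite-order linear time-invariant damper fed by the voltage magnitude. Moreover, a single grid refutes all such dampers: each of its neighborhoods contains, for each damper, grids that are stable without the damper and unstable with it. Under two nondegeneracy conditions, one grid defeats all static active-power gains of magnitude above any prescribed positive level. We also prove a comparison version of the converse passivity theorem for three-phase ports with mirror-frequency coupling. It implies that any finite-order redesign that regulates power and voltage, and stabilizes one new grid, loses a previously stable one. A series-compensated line gives explicit examples.

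## I. Introduction

Weak-grid SSOs involving GFLCs are often treated by adding a loop to the existing, or *legacy*, controls. The attraction is that nothing seems to be given up. Ameli, Karunaratne, Chaudhuri, and Lagoa [1] make this expectation explicit. Their adaptive damper modulates active power from the voltage magnitude at the point of interconnection (POI). Their Remark 4 reads its dissipativity certificate as a promise that no mode will be destabilized as long as their grid model applies. The subject of this paper is whether *any* damper can keep such a promise on all passive grids.

### A. Literature Review on Damping Guarantees

Earlier work falls into three groups.

*(i) Voltage-magnitude dampers:* The POI voltage magnitude is used as a feedback signal in [1], in the weak-grid stabilizer of [2], and in the $\mathcal H_\infty$ design of [3].

*(ii) Passivity and its converse:* Stability with every passive environment is essentially equivalent to passivity [4], [5]. For a two-port with separate terminations, the corresponding notion is Llewellyn's absolute stability [6]. Power control obstructs passivity near the fundamental frequency [7], and certificates for restricted classes of lines have been developed instead [8].

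*(iii) Adverse effects:* A better passivity index need not mean better stability [9], and stronger system support can destabilize [10]. In flexible structures, an exchange of neighboring poles and zeros is known to make a damping loop destabilizing [11]. That mechanism is the closest ancestor of our Theorem 1.

### B. Gaps in Literature

*1. Relative guarantees:* Group (ii) concerns stability with *all* environments of a class. A harmless damper needs only to preserve stability where the legacy converter already has it. A destabilizing network supplied by a converse passivity theorem may destabilize the legacy converter too, so it does not decide the question.

*2. Statements about all controllers:* Group (iii) concerns particular controllers and indices. We know of no result that excludes a harmless damper of arbitrary order, or that determines when one converter's set of stable grids contains another's.

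### C. Contributions of This Work

Items (a), (b), and (d) concern the GFLC model of Section III.

(a) We identify *pivot grids*, which have an undamped mode that is invisible in the voltage magnitude. Every nonzero, well-posed linear damper fed by that magnitude harms grids arbitrarily close to any pivot grid (Theorem 1). Under two nondegeneracy conditions, one such grid makes the adaptive controller of [1] locally unstable for all positive estimates below any prescribed bound (Corollary 1).

(b) Pivot grids of order at most 11 exist for all positive legacy gains (Theorem 2).

(c) Consider two stable systems, the second with mirror-frequency coupling. We characterize when no passive shunt destabilizes the second while keeping the first stable. Shunts of order 12 suffice as tests (Theorem 3).

(d) No finite-order redesign that regulates power and voltage strictly enlarges the set of stable grids (Corollary 2).

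## II. Notations and Preambles

The open right half-plane is $\mathbb H$, and $\omega_0$ is the fundamental frequency. For a real rational admittance $y$, put $y_\pm(s)=y(s\pm j\omega_0)$. A *mode* is a root of the characteristic polynomial of a linearized system. It is *growing* if it lies in $\mathbb H$. A system is *stable* if it is well posed and has no mode in $\overline{\mathbb H}$.

**Definition 1 (Grid).** A grid of order $n$ is a per-phase admittance
$$y(s)=cs+g+\frac{N(s)}{D(s)},\qquad \inf_{\nu\in\mathbb R}\,(1+\nu^2)\operatorname{Re}y(j\nu)>0. \tag{1}$$
Here $c,g\ge0$ and $c+g>0$. The real polynomials $N,D$ are coprime, $D$ is monic and Hurwitz of degree $n$, and $\deg N<n$.

Neighborhoods of a grid are taken in the $2n$ coefficients of $N$ and $D$, with $c,g$ fixed. Condition (1) is open in these coefficients. The circuit $y=cs+1/(r+ls)$ of [1] is a grid of order one.

**Definition 2 (Passive shunt).** A passive shunt is a stable, strictly proper, real rational admittance $\eta$ with $\operatorname{Re}\eta\ge0$ on $\overline{\mathbb H}$.

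Adding a passive shunt to a grid gives a grid.

## III. Modeling of Grids with a GFLC

### A. Modeling of GFLC and its Controls

Let $v$ and $i$ be the per-unit POI voltage and converter current in a frame rotating at $\omega_0$, and let $\tilde v_n=|v|-1$. As in the design model of [1], current tracking is ideal, and the fast measurement filter and current limits are neglected:
$$v_d+jv_q=e^{-j\theta}v,\qquad \dot\theta=\Big(k_p+\frac{k_i}{s}\Big)v_q,\qquad i=e^{j\theta}\,\frac{p-jq}{v_d},$$
$$p=P+\tilde p,\qquad q=Q-C(s)\tilde v_n+\tilde q,\qquad C(s)=\frac{k_{p,v}s+k_{i,v}}{s(1+\tau_fs)}. \tag{2}$$
The gains, $\tau_f$, and $P$ are positive. The legacy converter has $\tilde p=\tilde q=0$. A *damper* is a pair $K=(K_p,K_q)\not\equiv0$ of proper real rational functions acting by
$$\tilde p=-K_p(s)\tilde v_n,\qquad \tilde q=-K_q(s)\tilde v_n .$$

### B. Modeling of the Interconnection

The network imposes $i=y_+(s)v-i_N$. For each grid, the constant source $i_N$ is chosen so that $v=1$, $i=P-jQ$ is an equilibrium. All comparisons are therefore made at the same converter operating point.

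Let $T=(k_ps+k_i)/L$ with $L=s^2+k_ps+k_i$. To first order, $\tilde v_n=\operatorname{Re}\tilde v$, $\theta=T\operatorname{Im}\tilde v$, and
$$\tilde i=(P-jQ)(j\theta-\tilde v_n)-\big(K_p-j(C+K_q)\big)\tilde v_n .$$
Define
$$\xi_\pm=y_\pm-(P\mp jQ)T,\qquad \mu_\pm=(P\mp jQ)(1+T)\mp jC,\qquad K_\pm=K_p\mp jK_q .$$
The current balance becomes $\xi_+\tilde v+(\mu_++K_+)\tilde v_n=0$. In the usual sequence coordinates $(\tilde v,\overline{\tilde v})$, the total legacy admittance at the POI is
$$Y=\begin{bmatrix}\xi_++\mu_+/2&\mu_+/2\\ \mu_-/2&\xi_-+\mu_-/2\end{bmatrix}. \tag{3}$$
Its determinant without and with the damper is
$$\Delta_0=\xi_+\xi_-+\tfrac12(\mu_+\xi_-+\mu_-\xi_+),\qquad \Delta_K=\Delta_0+\tfrac12(K_+\xi_-+K_-\xi_+). \tag{4}$$
By the Schur determinant formula, the legacy characteristic polynomial is a constant multiple of
$$s(1+\tau_fs)\,L(s)\,D(s+j\omega_0)D(s-j\omega_0)\,\Delta_0(s). \tag{5}$$
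Its degree is constant near a given grid, so the modes vary continuously. With the damper, every zero of $\Delta_K$ in $\mathbb H$ at which $K$ is finite is a growing mode. The loop is well posed if $c>0$ or $g+P+K_p(\infty)\ne0$, and then $\Delta_K\not\equiv0$.

For any linearized system with a three-phase bus, the *bus impedance* $Z=[z_{kl}]$ maps injected current to bus voltage in sequence coordinates. It satisfies $z_{22}(s)=\overline{z_{11}(\bar s)}$ and $z_{21}(s)=\overline{z_{12}(\bar s)}$. For the legacy system, $Z=Y^{-1}$. Put
$$f(s;x_1,x_2)=\det\big(I+\operatorname{diag}(x_1,x_2)Z(s)\big). \tag{6}$$
Attaching a passive shunt $\eta$ multiplies the characteristic polynomial by $f(s;\eta_+,\eta_-)$ and by a Hurwitz polynomial.

## IV. Limits of Harmless SSO Damping Control

### A. Problem Formulation

A damper *harms* a grid if the legacy converter is stable on it and the damped converter has a growing mode. The question is the following: *Is there a damper that harms no grid?*

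By (4), a common zero of $\xi_+$ and $\xi_-$ is a mode that no damper can move. In such a mode, the voltage angle oscillates at constant magnitude.

**Definition 3 (Pivot grid).** A grid of order at least two is a pivot grid at $\omega>0$, $\omega\ne\omega_0$, if

1. $\xi_+(j\omega)=\xi_-(j\omega)=0$;
2. the legacy modes $\pm j\omega$ are simple, and all other legacy modes have negative real part.

### B. Dampers Fed by the Voltage Magnitude

**Theorem 1.** *Let $y_*$ be a pivot grid for the converter (2), and let $K$ be any damper that is well posed on $y_*$. Then every neighborhood of $y_*$ contains a nonempty open set of grids harmed by $K$. The growing mode can be placed arbitrarily close to $j\omega$.*

*Proof:* See the Appendix.

**Theorem 2.** *Let the legacy converter (2) be stable on a grid $y_0$ of order $n$. With $\xi_\pm$ computed from $y_0$, put*
$$\Omega=\{\omega>0:\ \operatorname{Re}\xi_+(j\omega)<0,\ \operatorname{Re}\xi_-(j\omega)<0\}.$$

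*(a) For all but finitely many $\omega\in\Omega$, there is a pivot grid at $\omega$ of order at most $n+10$. It has the same $c,g$ as $y_0$, and its admittance at $j\omega_0$ can be made arbitrarily close to $y_0(j\omega_0)$.*

*(b) The set $\Omega$ contains an interval $(0,\bar\omega)$ if $\operatorname{Re}y_0(j\omega_0)<P$. For every choice of the parameters in (2), there is such a stable $y_0$ with $n=1$ and $c>0$.*

*Proof:* See the Appendix.

Together, the theorems answer the question in the negative. The pivot grid is chosen *before* the damper. Thus a more elaborate damper does not force the counterexamples to have higher order or sharper network resonances.

An adaptive damper might still escape by changing its gain. The next result addresses this possibility. Put $\Xi=(\xi_++\xi_-)/2$.

**Corollary 1.** *Let $y_*$ be a pivot grid at $\omega$ such that*
$$\mu_+(j\omega)\ne\mu_-(j\omega),\qquad \gamma\triangleq\Xi'(j\omega)/\Delta_0'(j\omega)\notin\mathbb R. \tag{7}$$
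*For every $\kappa_0>0$, every neighborhood of $y_*$ contains a single grid that is harmed by all well-posed dampers $K=(\kappa,0)$ with $\kappa\in\mathbb R$ and $|\kappa|\ge\kappa_0$.*

*In particular, fix $\bar\sigma>0$. There is a grid on which the legacy converter is stable, while under the adaptive controller of [1] the operating point is an unstable equilibrium for every estimate $\hat\sigma_g\in(0,\bar\sigma]$.*

*Proof:* See the Appendix.

**Remark 1.** This does not contradict the dissipation inequality of [1], which bounds voltage errors in terms of the grid current. On an actual grid, that current depends on the voltage and can grow with it. Every grid with $c>0$ obeys the POI capacitor equation used in [1]. Hence a certificate based on that equation alone cannot exclude the destabilization of a mode.

### C. Arbitrary Redesigns

We now allow retuning, resynthesis of the phase-locked loop (PLL), or grid-forming control. The following theorem does not use (2), and its systems may contain machines and other converters.

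**Theorem 3.** *Let $A$ and $B$ be stable finite-order linear time-invariant systems with proper bus impedances, and let $f_A,f_B$ be given by (6). Assume mirror-frequency coupling in $B$, that is, $z^B_{12}\not\equiv0$. The following are equivalent.*

1. *No passive shunt keeps $A$ stable and gives $B$ a growing mode.*
2. *Either $f_A\equiv f_B$, or $f_B(j\omega;x_1,x_2)\ne0$ for all $\omega\in\mathbb R$ and $x_1,x_2\in\mathbb H$.*

*If they fail, a shunt violating 1) can be built from two RLC branches of total order at most 12, with arbitrarily small admittance at $j\omega_0$.*

*Proof:* See the Appendix.

The second alternative in 2) is absolute stability [6] of the two-port formed by the two sidebands. So $B$ can be at least as robust as $A$ in only two ways. Either no shunt gives it a growing mode, or it responds to every shunt exactly as $A$ does in terms of stability.

Call a converter *regulating* if it has a smooth finite-order time-invariant model with input $v$ and output $i$, shares the operating point of (2), and has zero deviations of $|v|$ and of active power in every constant solution of its linearization.

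**Corollary 2.** *Let the legacy converter (2) be stable on a grid $y_0$ of order $n$. Suppose a regulating converter $B$ is stable on some grid on which the legacy converter is not. Then there is a grid of order at most $n+12$ on which the legacy converter is stable and $B$ is not. Its admittance at $j\omega_0$ can be made arbitrarily close to $y_0(j\omega_0)$.*

*Proof:* See the Appendix.

**Remark 2.** The lost grid has essentially the same short circuit ratio (SCR), $X/R$ ratio, and load flow as $y_0$. Screening by these quantities therefore cannot exclude it. Unlike the pivot grid, its construction depends on $B$ and may need very sharp resonances.

## V. Case Studies and Results

### A. Test System

Take $P=1$, $Q=0$, and a 60 Hz system. We use $k_p=100$ and $k_i=2500$, rounded from [1], and $\tau_f=50$ ms. We choose $k_{p,v}=1$ and $k_{i,v}=20$. With time measured in units of 20 ms,
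$$\omega_0=2.4\pi,\qquad L=(s+1)^2,\qquad T=(2s+1)/L,\qquad C=0.4/s .$$
The factor cancelled in $C$ is a fixed stable mode at $-0.4$.

The grid is a resistive local load in parallel with a line having $X/R\approx15$ and 72% series compensation:
$$y(s)=g+\frac{2hs}{s^2+s/2+\omega_0^2-16}.$$
For $K=(\kappa,0)$, put $a=g+1+\kappa$, $b=gL-2s-1$, and $E=s^2+s/2-16$. Substitution in (4) shows that the remaining modes are the roots of
$$\chi_\kappa=s(aE+2hs)(bE+2hsL)+4\omega_0^2s\big(a(s+\tfrac14)+h\big)\big(b(s+\tfrac14)+hL\big)+0.8h\omega_0(s^2+16)L. \tag{8}$$
The rounded coefficients below come from (8). No time-domain simulation is used.

### B. Case Study: A Pivot Grid of Order Two

Let $g=41/289$ and $h=514/289$, for which the line has SCR 1.63. Then
$$y_\pm(4j)=g+\frac{h}{1/4+4j}=\frac{49-128j}{289}=T(4j),$$
so $\xi_\pm(4j)=0$ exactly. Moreover,
$$\frac{\chi_0}{g(g+1)(s^2+16)}\approx s^5+17.09s^4+266.16s^3+440.20s^2+318.88s+66.22 .$$
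The first Routh column is $1,\ 17.09,\ 240.4,\ 417.8,\ 276.9,\ 66.22$. Hence this is a pivot grid at 31.8 Hz. Also $\mu_+-\mu_-=-2jC\ne0$ and $\gamma\approx0.745+0.343j$, so both Theorem 1 and Corollary 1 apply.

### C. Case Study: An Explicit Harmed Grid

Let $g=0.045$ and $h=2.5$, for which the line has SCR 2.29. Table I shows that the legacy converter is stable. It also shows that $\tilde p=-\tilde v_n$, which has the sign of the control law in [1], destabilizes it.

**Table I. Routh test of (8)**

| $\kappa$ | Coefficients of $s^7,\dots,s^0$ | First Routh column |
|---|---|---|
| 0 | 0.047025, 3.5011, 34.831, 211.53, 1341.91, 2531.52, 1646.90, 241.27 | 0.047, 3.50, 32.0, 68.4, 208, 1848, 1504, 241 |
| 1 | 0.092025, 6.6361, 53.270, 339.78, 2102.22, 2694.84, 1530.97, 241.27 | 0.092, 6.64, 48.6, 57.6, **−31**, … |

A small shunt capacitance $c$ perturbs these modes slightly and adds two fast modes, asymptotic to $-g/c$ and $-(g+1+\kappa)/c$. Both conclusions therefore persist for small $c>0$.

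## VI. Conclusions and Future Work

For the GFLC model (2), every nonzero finite-order linear damper fed by the voltage magnitude harms some passive grid. Counterexamples for all such dampers accumulate at one pivot grid. A regulating redesign that gains a stable grid must also lose one. A guarantee of harmlessness thus has to restrict the network dynamics beyond passivity.

The results are small-signal statements and do not estimate how likely the harmed grids are. We have not decided whether a harmless damper exists on the smaller family $y=cs+1/(r+ls)$. Extending Theorem 2 to models with inner current loops is also left open.

## Appendix

**Lemma 1.** *At a grid of order $n\ge2$, and for $\omega>0$ with $\omega\ne\omega_0$, the map from the coefficients of $N,D$ to $(y_+(j\omega),y_-(j\omega))\in\mathbb C^2$ has surjective derivative.*

*Proof:* The variation of $y$ is $(D\,\delta N-N\,\delta D)/D^2$. By coprimality, its numerator is an arbitrary real polynomial of degree less than $2n$. A real cubic can take any two values at the points $j(\omega\pm\omega_0)$, since they are nonreal, distinct, and not conjugate. ∎

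**Proof of Theorem 1:**

*Step 1: Choice of frequency.* The functions $\mu_\pm$ have a pole at zero, and $K_\pm$ are not both identically zero. So, outside finitely many frequencies, $\mu_\pm\ne0$ and $K_\pm$ are finite and not both zero. By Lemma 1 and the implicit function theorem, each frequency near $\omega$ gives a common zero of $\xi_\pm$ for some grid near $y_*$. That grid is a pivot grid by continuity of the modes. We may therefore assume that the stated properties hold at $j\omega$. In Steps 2 and 4, $\mu_\pm$ and $K_\pm$ are evaluated there.

*Step 2: A family on the legacy stability boundary.* Lemma 1 gives grids $y_\tau$, smooth in the real and imaginary parts of a small $\tau\in\mathbb C$ and equal to $y_*$ at $\tau=0$, with
$$\xi_+(j\omega)=\frac{\mu_+\tau}{1-\tau},\qquad \xi_-(j\omega)=-\frac{\mu_-\tau}{1+\tau}. \tag{9}$$
By (4), $\Delta_0(j\omega)=0$ on this family. The other legacy modes stay stable. Also,
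$$\Delta_K(j\omega)=\frac{(K_-\mu_+-K_+\mu_-)\tau+(K_-\mu_++K_+\mu_-)\tau^2}{2(1-\tau^2)}. \tag{10}$$
The two coefficients in the numerator cannot both vanish.

*Step 3: A growing mode.* On $y_*$, let $j\omega$ be a zero of $\Delta_K$ of multiplicity $m\geq1$. On $y_\tau$, let $j\omega+\lambda_1,\dots,j\omega+\lambda_m$ be the nearby zeros, so that $\lambda_k\to0$ as $\tau\to0$. Locally, $\Delta_K(j\omega+\lambda)$ is $\prod_k(\lambda-\lambda_k)$ times a continuous nonvanishing factor. Hence (10) gives
$$\prod_k\lambda_k=\alpha\tau^d(1+o(1)),\qquad \alpha\ne0,\quad d\in\{1,2\}. \tag{11}$$
Suppose $\operatorname{Re}\lambda_k\le0$ for all $k$ and all small $\tau$. Let $\tau\to0$ along a ray with $\arg(\alpha\tau^d)=\pi/4$. If $m=1$, this contradicts (11).

For $m\ge2$, we use a root-splitting argument in the spirit of [12]. The sum $\sum_k\operatorname{Re}\lambda_k$ is smooth in $\tau$, since $\sum_k\lambda_k$ is a contour integral. It has a local maximum of zero at $\tau=0$, so it is $O(|\tau|^2)$. Its terms have one sign, so each is $O(|\tau|^2)$. On the other hand, (11) gives $|\lambda_k|/|\tau|^2\to\infty$, because the other factors tend to zero. Thus each $\lambda_k$ is asymptotically imaginary. The argument of their product then approaches the set of multiples of $\pi/2$, a contradiction.

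Consequently, there are arbitrarily small $\tau$ for which the damped system has a growing mode near $j\omega$.

*Step 4: Restoring legacy stability.* Fix such a $\tau$. By Lemma 1, we can vary the grid so that $\delta\xi_-(j\omega)=0$ and $\delta\xi_+(j\omega)$ has any phase. To first order, the simple legacy mode moves by
$$-\big(\xi_-(j\omega)+\mu_-/2\big)\,\delta\xi_+(j\omega)/\Delta_0'(j\omega).$$
The coefficient is nonzero for small $\tau$, so the mode can be moved to the left. A sufficiently small move makes the legacy system stable and preserves the growing mode of the damped system. Both properties are open. ∎

**Proof of Corollary 1:** Put $t=1/\kappa$. Then $t\Delta_K=t\Delta_0+\Xi$. Let $t$ range over the compact interval $|t|\le1/\kappa_0$. On $y_*$, the function $t\Delta_0+\Xi$ has a simple zero at $j\omega$, with derivative $\Delta_0'(j\omega)(t+\gamma)$. On the family (9), that zero moves by
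$$-\frac{(\mu_+-\mu_-)\tau}{2\Delta_0'(j\omega)(t+\gamma)}+O(|\tau|^2),$$
uniformly in $t$. Choose $\tau$ so that the leading term is $jr\operatorname{Im}\gamma/(t+\gamma)$, with $r>0$ small. Its real part is $r(\operatorname{Im}\gamma)^2/|t+\gamma|^2$, so the zero lies in $\mathbb H$ for every $t$.

Now apply Step 4, exchanging the roles of $\xi_+$ and $\xi_-$ if $\mu_-=0$. By compactness in $t$, all these zeros remain in $\mathbb H$.

In [1], $\tilde p=-(k'/\hat\sigma_g)|v|\tilde v_n$ for a constant $k'>0$, and $\dot{\hat\sigma}_g$ contains the factor $\tilde v_n$. Hence each $\hat\sigma_g>0$ gives an equilibrium, at which the $\hat\sigma_g$-column of the Jacobian vanishes. The eigenvalues therefore include the modes for $\kappa=k'/\hat\sigma_g$. Take $\kappa_0=k'/\bar\sigma$ and apply Lyapunov's indirect method. ∎

The remaining proofs use a branch that reaches a prescribed impedance while avoiding the values that would destabilize the system. We first design its low-pass prototype, and then apply the classical band-pass substitution.

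**Lemma 2.** *Let $\mathcal F\subset\mathbb C$ be finite and $w\in\mathbb H\setminus\mathcal F$. There is a function*
$$u(\lambda)=w'+\lambda+\sum_{k=1}^m\frac{\rho_k\lambda}{\lambda+\beta_k},\qquad m\le|\mathcal F|,\quad w'\in\mathbb H,\quad \rho_k,\beta_k>0, \tag{12}$$
*that omits $\mathcal F$ on $\overline{\mathbb H}$, takes the value $w$ in $\mathbb H$, and is injective on $\mathbb H$.*

*Proof:* Translate the target plane so that $w=0$, and take $w'=-\delta+j\delta^2$. For small $\delta>0$, the untranslated $w'$ lies in $\mathbb H$. Points of $\mathcal F$ with negative real part are then omitted, since $\operatorname{Re}u\ge-\delta$. Let $0\le x_1\le\dots\le x_m$ be the real parts of the other points. The case $m=0$ is immediate.

Decrease $\delta$ until it is below $1/2$ and every positive $x_k$, and until $\mathcal F$ misses both the line $\operatorname{Im}z=\delta^2$ and the disc $|z|\le2\delta$. For small $\delta'>0$, put
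$$t_0=-\delta,\qquad t_k=\max(x_k,\delta)+k\delta',\qquad \rho_k=t_k-t_{k-1}.$$
Let $\mathbb D_k$ be the closed disc with diameter $[t_{k-1},t_k]+j\delta^2$. It is described by
$$(\operatorname{Im}z-\delta^2)^2\le(\operatorname{Re}z-t_{k-1})(t_k-\operatorname{Re}z).$$
At a point of $\mathcal F$ with positive real part, the left side is positive and the right side has a nonpositive limit as $\delta'\to0$. A point of $\mathcal F$ with zero real part could lie only in $\mathbb D_1$, which in that case is contained in $|z|\le2\delta$. So for small $\delta'$, the set $\mathcal F$ misses all the discs and the half-plane $\operatorname{Re}z\ge t_m$. Also, $0$ is interior to $\mathbb D_1$.

Take $\beta_k=\varepsilon^{m+1-k}$. Suppose $u(\lambda)=z\in\mathcal F$ for points $\lambda\in\overline{\mathbb H}$ along a sequence $\varepsilon\to0$. Pass to a subsequence on which every $\lambda/\beta_k$ has a finite or infinite limit.

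- If all limits are infinite, then $\operatorname{Re}z\ge t_m$.
- Otherwise, let $k$ be the first index with a finite limit $\ell$. Then $\lambda$ and all later ratios tend to zero, so $z=t_{k-1}+j\delta^2+\rho_k\ell/(\ell+1)\in\mathbb D_k$.

Both cases are impossible, so $u$ omits $\mathcal F$ for small $\varepsilon$. Moreover, $u(\beta_1\ell)$ converges locally uniformly to $w'+\rho_1\ell/(\ell+1)$, which maps $\mathbb H$ onto the interior of $\mathbb D_1$. By Hurwitz's theorem, $u$ takes the value $0$ in $\mathbb H$.

Injectivity is a classical property of such functions. For $\lambda,\lambda'\in\mathbb H$, the difference quotient is
$$1+\sum_k\frac{\rho_k\beta_k}{(\lambda+\beta_k)(\lambda'+\beta_k)}.$$
If $\operatorname{Im}\lambda\cdot\operatorname{Im}\lambda'>0$, all summands have imaginary parts of one strict sign. Otherwise they all have positive real part. In neither case does the quotient vanish. ∎

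Fix a real $\nu\notin\{0,\pm\omega_0\}$ and $\lambda_0\in\overline{\mathbb H}$. Write $[x]=\operatorname{Re}x+s\operatorname{Im}x/\nu$. For $u$ as in (12), define
$$\Lambda=[\lambda_0]+\frac{s^2+\nu^2}{2\epsilon s},\qquad \frac1{\eta_\epsilon}=[w']+\Lambda+\sum_{k=1}^m\frac{\rho_k\Lambda}{\Lambda+\beta_k}. \tag{13}$$
For small $\epsilon>0$, both $\Lambda$ and $[w']+\Lambda$ are series RLC impedances. The $k$th summand is $\rho_k$ in parallel with $\rho_k\Lambda/\beta_k$. Since $\operatorname{Re}w'>0$, $\eta_\epsilon$ is a passive shunt, of order at most $2m+2$. It satisfies
$$1/\eta_\epsilon(j\nu)=u(\lambda_0),\qquad 1/\eta_\epsilon(j\nu+\epsilon\lambda)\to u(\lambda_0+\lambda), \tag{14}$$
locally uniformly away from the poles of the limit. In addition, $\eta_\epsilon\to0$ locally uniformly away from $\pm j\nu$. Since $u$ has a zero, (14) shows that $\eta_\epsilon$ has poles tending to $\pm j\nu$. Grids obtained below by adding this branch therefore have order at least two.

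For a bus impedance $Z$, define the *critical values*
$$a(\nu)=-z_{11}(j\nu-j\omega_0),\qquad b(\nu)=-z_{22}(j\nu+j\omega_0).$$

**Lemma 3.** *Attach (13) to a stable system with proper bus impedance $Z$. For small $\epsilon$, the following hold.*

*(a) If $u$ omits $a(\nu)$ and $b(\nu)$ on $\overline{\mathbb H}$, the system remains stable.*

*(b) If $u(\lambda_0+\lambda)=b(\nu)$ for some $\lambda\in\mathbb H$, there is a growing mode. Here it suffices that $Z$ be holomorphic at $j\nu+j\omega_0$, and stability is not needed.*

*(c) If $u$ omits $a(\nu)$ on $\overline{\mathbb H}$, $\lambda_0\in\mathbb H$, and $u(\lambda_0)=b(\nu)$, there are at most two modes in $\overline{\mathbb H}$, counted with multiplicity.*

*The same holds for stable systems depending on $\epsilon$ whose bus impedances converge to $Z$ uniformly on a half-plane $\operatorname{Re}s\ge-\delta$, $\delta>0$.*

*Proof:* We locate the zeros of $F_\epsilon(s)=f(s;\eta_{\epsilon+},\eta_{\epsilon-})$. For $s\in\overline{\mathbb H}$, let $r=\min_\pm|s\mp j\nu|$. Since $\max_\pm|s\mp j\nu|\ge|s|$,
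$$\Big|\frac{s^2+\nu^2}{2\epsilon s}\Big|\ge\frac r{2\epsilon}.$$
The other terms of $1/\eta_\epsilon$ are $O(1+r)$, because $|\Lambda/(\Lambda+\beta_k)|\le1$. Hence $\eta_\epsilon(s)\to0$ whenever $\epsilon\to0$ and $r/\epsilon\to\infty$. The bus impedance is bounded on $\overline{\mathbb H}$. Therefore all zeros of $F_\epsilon$ in $\overline{\mathbb H}$ lie within $O(\epsilon)$ of the four distinct points $\pm j\nu\pm j\omega_0$.

By conjugate symmetry, it suffices to examine two of them. Near each, exactly one of $\eta_{\epsilon\pm}$ resonates, and (14) gives
$$F_\epsilon(j\nu-j\omega_0+\epsilon\lambda)\to1-\frac{a(\nu)}{u(\lambda_0+\lambda)},\qquad F_\epsilon(j\nu+j\omega_0+\epsilon\lambda)\to1-\frac{b(\nu)}{u(\lambda_0+\lambda)}.$$
Convergence is locally uniform on a neighborhood of $\overline{\mathbb H}$.

In (a), neither limit vanishes on $\overline{\mathbb H}$. In (b), the second limit has a zero in $\mathbb H$, and only this local limit is used. In (c), the first limit has no zero in $\overline{\mathbb H}$, and by injectivity the second has only the simple zero $\lambda=0$. Hurwitz's theorem gives all three claims. Only boundedness and local convergence of the bus impedance were used, which proves the last sentence. ∎

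**Proof of Theorem 2:**

*(a)* For the grid $y_0$, inversion of (3) gives
$$z_{11}-\frac1{\xi_+}=-\frac{\mu_+\xi_-}{2\xi_+\Delta_0},\qquad \frac1{z_{22}}=\xi_-+\frac{\mu_-\xi_+}{2\xi_++\mu_+}. \tag{15}$$
As $s\to\infty$, we have $\xi_-(s+2j\omega_0)-\xi_+(s)\to0$. The last fraction in (15) tends to $(P+jQ)/2$ if $c>0$, and to $(P+jQ)g/(2g+P-jQ)$ if $c=0$. Both limits are nonzero, so $z_{22}(s+2j\omega_0)\not\equiv1/\xi_+(s)$. By conjugation, $z_{11}(s-2j\omega_0)\not\equiv1/\xi_-(s)$.

After discarding finitely many $\omega\in\Omega$, we may thus assume that $\omega\notin\{\omega_0,2\omega_0\}$, that $\mu_+(j\omega)\ne0$, and that
$$z_{22}(j\omega+2j\omega_0)\ne1/\xi_+(j\omega),\qquad z_{11}(j\omega-2j\omega_0)\ne1/\xi_-(j\omega). \tag{16}$$
Put $\nu_1=\omega+\omega_0$ and $\nu_2=\omega-\omega_0$.

*First branch.* The number $w_1=-1/\xi_+(j\omega)$ lies in $\mathbb H$. By (15) and (16), it differs from $a(\nu_1)$ and $b(\nu_1)$. Apply Lemma 2 to these two values, and choose $\lambda_0$ with $u(\lambda_0)=w_1$. By Lemma 3(a), adding the branch at $\nu_1$ gives a grid $y_1$ of order at most $n+6$ on which the legacy converter is stable. Marking its quantities by $(1)$, we have $\xi_+^{(1)}(j\omega)=0$.

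As $\epsilon\to0$, the branch admittance vanishes at the frequencies $\omega_0$, $\omega-\omega_0$, and $\omega-3\omega_0$. By (16), we can fix $\epsilon$ so small that
$$w_2=-1/\xi_-^{(1)}(j\omega)\in\mathbb H,\qquad w_2\ne a^{(1)}(\nu_2).$$
The second identity in (15), applied to $y_1$, gives $w_2=b^{(1)}(\nu_2)$.

*Second branch.* Apply Lemma 2 with $\mathcal F=\{a^{(1)}(\nu_2)\}$, and choose $\lambda_0\in\mathbb H$ with $u(\lambda_0)=w_2$. This gives branches $\eta_\epsilon$ at $\nu_2$ of order at most four. Since $\eta_\epsilon(j\nu_1)\to0$, Lemma 1 gives grids $y_{1,\epsilon}\to y_1$ of the same order as $y_1$ with
$$y_{1,\epsilon}(j\nu_1)=y_1(j\nu_1)-\eta_\epsilon(j\nu_1),\qquad y_{1,\epsilon}(j\nu_2)=y_1(j\nu_2).$$
The corresponding closed-loop state-space matrices converge to those of a stable system. Hence the bus impedances converge as required in Lemma 3.

The grid $y_*=y_{1,\epsilon}+\eta_\epsilon$ has $\xi_\pm(j\omega)=0$ exactly, so $\pm j\omega$ are legacy modes. By Lemma 3(c), they are simple and are the only modes in $\overline{\mathbb H}$. The order is at most $n+10$, and each change at $j\omega_0$ was arbitrarily small.

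*(b)* The first claim follows from $\operatorname{Re}\xi_\pm(0)=\operatorname{Re}y_0(j\omega_0)-P$.

For existence, take $y_0=g+1/(l^3+ls)$ with $g=P/2$, and let $l\to0^+$. Then $\operatorname{Re}y_0(j\omega_0)\to P/2$, and
$$S\triangleq-\operatorname{Im}y_0(j\omega_0)-Q$$
is eventually positive. The polynomial (5), multiplied by $l^2$, has degree six and converges to $s(1+\tau_fs)L$. Its roots are as follows.

- Three converge to the stable roots of $(1+\tau_fs)L$.
- One real root tends to zero. It is negative, because the linear coefficient tends to $k_i>0$ and the constant coefficient has the sign of $\lim_{s\to0}s\Delta_0=k_{i,v}S$.
- Two are fast. Since $\Delta_0(\sigma/l)\to(g+1/\sigma)(g+P+1/\sigma)$, they satisfy $ls\to-1/g$ and $ls\to-1/(g+P)$.

So the legacy converter is stable for small $l$. Fix such an $l$ and add a small capacitance $c$. The six modes move slightly. Since $\Delta_0(\sigma/c)\to(\sigma+g)(\sigma+g+P)$, the two new modes are stable too. ∎

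**Proof of Theorem 3:**

*2) implies 1).* This is immediate if $f_A\equiv f_B$. In the other case, suppose a shunt $\eta$ gives $B$ a growing mode. So does $\hat\eta=\eta+\delta/(s+1)$ for small $\delta>0$. The function $f_B(s;t\hat\eta_+,t\hat\eta_-)$ equals one at $t=0$. It tends to one as $s\to\infty$, uniformly for $t\in[0,1]$. Since it has a zero in $\mathbb H$ at $t=1$, it has a zero on the imaginary axis for some $t>0$. There $t\hat\eta_\pm\in\mathbb H$, contradicting 2).

*Failure of 2) gives the shunt.* Suppose $f_A\not\equiv f_B$ and $f_B(j\omega;x_1,x_2)=0$ for some real $\omega$ and $x_1,x_2\in\mathbb H$. The polynomial $t\mapsto f_B(j\omega;tx_1,tx_2)$ equals one at $t=0$, so its root $t=1$ is isolated and persists nearby when $\omega$ varies. We may therefore also assume that
$$\omega\notin\{0,\pm\omega_0,\pm2\omega_0\},\qquad z^B_{12}(j\omega)z^B_{21}(j\omega)\ne0,\qquad f_A(j\omega;\cdot,\cdot)\not\equiv f_B(j\omega;\cdot,\cdot).$$
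In the variables $w_k=1/x_k$, the equation $f_X=0$ at $j\omega$, for $X=A,B$, is the conic
$$(w_1+z^X_{11})(w_2+z^X_{22})=z^X_{12}z^X_{21}.$$
The conic of $B$ is irreducible and has infinitely many points in $\mathbb H^2$. It meets any line, and the conic of $A$, in finitely many points. With $\nu_1=\omega+\omega_0$ and $\nu_2=\omega-\omega_0$, choose $(w_1,w_2)\in\mathbb H^2$ on the conic of $B$ and off that of $A$, such that
$$w_1\notin\{a^A(\nu_1),b^A(\nu_1)\},\qquad w_2\ne a^A(\nu_2).$$

Lemmas 2 and 3(a) give a branch of order at most six that has impedance $w_1$ at $j\nu_1$ and keeps $A$ stable. Attach it to both systems. We have $w_1+z^X_{11}\ne0$ for both, so the new bus impedances are holomorphic at $j\omega$ for small $\epsilon$. As $\epsilon\to0$, their critical values satisfy
$$b^{X,(1)}(\nu_2)\to-z^X_{22}+\frac{z^X_{12}z^X_{21}}{w_1+z^X_{11}},\qquad a^{A,(1)}(\nu_2)\to a^A(\nu_2).$$
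The first limit equals $w_2$ for $X=B$ and differs from $w_2$ for $X=A$. Fix $\epsilon$ so small that $w=b^{B,(1)}(\nu_2)$ lies in $\mathbb H$ and outside
$$\mathcal F=\{a^{A,(1)}(\nu_2),\,b^{A,(1)}(\nu_2)\}.$$

Apply Lemma 2 to $w$ and $\mathcal F$, and attach the resulting branch at $\nu_2$ with $\lambda_0=0$. By Lemma 3(a), $A$ remains stable. By Lemma 3(b), $B$ has a growing mode. The total order is at most 12, and both branch admittances at $j\omega_0$ are arbitrarily small. ∎

**Proof of Corollary 2:** If $B$ is not stable on $y_0$, take $y_0$ itself. Otherwise, apply Theorem 3 to the legacy converter $A$ and to $B$, each connected to $y_0$.

Inject a constant current $d$ at the POI of $B$. In steady state, regulation gives $\tilde v=j\phi$ with $\phi$ real, and $\operatorname{Re}\tilde i=Q\phi$. The real part of $y_0(j\omega_0)\tilde v=\tilde i+d$ then reads $S\phi=\operatorname{Re}d$, where $S=-\operatorname{Im}y_0(j\omega_0)-Q$. By stability, a steady state exists for every $d$, so $S\ne0$. Hence
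$$Z^B(0)=\frac j{2S}\begin{bmatrix}1&1\\-1&-1\end{bmatrix},\qquad f_B(0;x_1,x_2)=1+\frac{j(x_1-x_2)}{2S}.$$
Thus $z^B_{12}\not\equiv0$, and $f_B$ vanishes at $(0;1+jS,1-jS)$. This rules out the second alternative in 2).

For any grid $y$, the total admittances satisfy
$$\det Y_X(y)=\det Y_X(y_0)\;f_X\big(s;(y-y_0)_+,(y-y_0)_-\big).$$
If $f_A\equiv f_B$, the ratio of the characteristic polynomials on $y$ and on $y_0$ is therefore the same for both converters, up to a constant. Both are stable on $y_0$, so they would have the same modes in $\overline{\mathbb H}$ on every grid. This contradicts the hypothesis.

Hence 2) fails. Adding the shunt from Theorem 3 to $y_0$ gives the required grid. ∎
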